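\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ident}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{A short proof of the father protocol for\\ two-receiver quantum broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of the theorem of Dupuis, Hayden and Li that the quantum analogue of Marton's region is achievable for entanglement-assisted transmission of qubits through any finite-dimensional broadcast channel with two receivers. Each receiver treats his half of the shared entanglement as a one-time-pad ciphertext, tries the keys on a public list one after another, and decrypts with the first that fits. The analysis consists of one purity calculation and one application of Bernoulli's inequality, together with the Schmidt decomposition and typical subspaces. It reaches the whole region directly and recovers the net entanglement cost of the original protocol.
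\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{ broadcast} channel, as defined by Cover \cite{cover}, connects one sender to several receivers who must decode separately. We consider two receivers, each of whom wants his own message. For a classical channel $p(y_1,y_2|x)$, Marton \cite{marton} showed that every distribution $p(u_1,u_2,x)$ gives codes for all nonnegative rates with
\begin{equation}\label{eqn:marton}
\begin{gathered}
R_1\leqslant I(U_1;Y_1),\qquad R_2\leqslant I(U_2;Y_2),\\
R_1+R_2\leqslant I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2).
\end{gathered}
\end{equation}
El Gamal and van der Meulen \cite{egvdm} later found a short proof by the second moment method.

Dupuis, Hayden and Li \cite[Theorem 2]{DHL} proved that the same formula, with quantum auxiliary systems and a factor of $1/2$, is achievable for sending qubits through a quantum broadcast channel when the sender shares EPR pairs with each receiver. Their proof applies the fully quantum Slepian-Wolf theorem four times, obtains the encoder and decoders from Uhlmann's theorem, and time-shares between corner points. Dupuis \cite[Chapter 5]{thesis} reorganized the argument around a general decoupling theorem.

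A second route is due to Anshu, Jain and Warsi \cite{AJW}. They send classical messages, each represented by a bin of shared entangled states; qubits can then be teleported. Their encoder rests on a bipartite convex split lemma and Uhlmann's theorem, their decoders on the Hayashi-Nagaoka inequality, and their rates on the asymptotics of smoothed divergences. Cheng \cite{cheng} simplified this kind of decoding and applied it to broadcast channels with independent auxiliary systems. Watanabe, Matsuura and Takagi \cite{WMT} recently took the same route, with the multipartite convex splitting of \cite{CGB}, to obtain universal codes for any number of receivers.

In this paper we prove the theorem of \cite{DHL} without a decoupling theorem, a convex split lemma or a quantum union bound, and without binning, teleportation or time-sharing. The idea is to \emph{encrypt the quantum message and the auxiliary system together}, under a key taken from a random list. If the lists are long, the ciphertexts look like halves of EPR pairs, which the receivers already have. If the lists are not too long, each receiver can use his channel output to find the key by exhaustive search. The first statement is a purity calculation with three terms, and these terms are the three inequalities of the region. The second follows from Bernoulli's inequality.

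Our contribution is this arrangement of the protocol and its short analysis; the ingredients have earlier sources. The encryption is the quantum one-time pad \cite{AMTW}. Lists of random unitaries were used as entanglement-assisted codebooks in \cite{BSST} and to erase correlations in \cite{GPW}. The purity calculation follows the pattern of \cite{egvdm} and does the job of the bipartite convex split lemma in \cite{AJW}. Sequential decoding, analysed by averaging over independent codewords, is due to Giovannetti, Lloyd and Maccone \cite{GLM}, and was brought to entanglement-assisted communication by Xu and Wilde \cite{XW}. Keeping a classical index coherent in order to gain entanglement comes from \cite{harrow,DHW}. From \cite{DHL} we retain two ideas: the sender need only match the marginal on the systems she does not hold, and each part of the analysis may use its own approximation of the state.

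Section \ref{sec:background} fixes notation and defines the task. Section \ref{sec:tools} proves two lemmas, and Section \ref{sec:overview} explains how they fit together. We prove a one-shot coding theorem in Section \ref{sec:oneshot}, deduce the rate region in Section \ref{sec:iid}, and comment on the method in Section \ref{sec:discussion}. The appendix proves the one fact about typical subspaces that we use.

\section{Background and notation}\label{sec:background}

All systems are finite-dimensional, $|A|$ is the dimension of $A$, and logarithms are in base 2. For a vector $\ket{u}$, we write $u^A$ for the marginal of $\ket{u}\bra{u}$ on $A$, and $\|u-v\|$ is the Euclidean distance between $\ket{u}$ and $\ket{v}$. For a positive operator, $\|\cdot\|_0$ is the rank and $\|\cdot\|_\infty$ the largest eigenvalue. The two marginals of a bipartite vector have the same nonzero eigenvalues. We write $\ket{\Phi}^{FF'}=|F|^{-1/2}\sum_t\ket{t}\ket{t}$, and we omit identity operators in tensor products. With $H$ the von Neumann entropy, $H(A|B)=H(AB)-H(B)$ and $I(A;B)=H(A)-H(A|B)$.

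A \emph{random key} on a system $C$ is a unitary $P$ drawn uniformly from the $|C|^2$ generalized Pauli operators. The only property of this distribution that we need is the one-time pad identity: for every operator $Y$ on $C$ and any other systems,
\begin{equation}\label{eqn:pad}
\E\,[PYP^\dagger]=\frac{\ident^C}{|C|}\otimes\tr_C Y .
\end{equation}

\subsection{Codes and achievable rates}

Let $\cN^{A'\to B_1B_2}$ be a channel from Alice to Bob 1 and Bob 2, with isometric extension $U_\cN^{A'\to B_1B_2E}$. Alice's message to Bob $i$ is a system $M_i$ of dimension $r_i$, maximally entangled with a reference $R_i$. She also holds $\widetilde C_i$, which is maximally entangled with a system $C_i$ held by Bob $i$. The initial state is thus
\begin{equation*}
\ket{\theta}=\bigotimes_{i=1,2}\ket{\Phi}^{R_iM_i}\ket{\Phi}^{C_i\widetilde C_i}.
\end{equation*}
A \emph{code} for $n$ channel uses with \emph{error} at most $\varepsilon$ consists of isometries $W^{M_1\widetilde C_1M_2\widetilde C_2\to A'^nJ_1J_2\widehat A}$ and $V_i^{C_iB_i^n\to\bar B_iJ_i'\widehat B_i}$ such that
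\begin{equation}\label{eqn:code}
\Big\|\,V_2V_1U_\cN^{\otimes n}W\ket{\theta}-\ket{\xi}\otimes\bigotimes_{i=1,2}\ket{\Phi}^{R_i\bar B_i}\ket{\Phi}^{J_iJ_i'}\Big\|\leqslant\varepsilon
\end{equation}
for some unit vector $\ket{\xi}$ on $\widehat A\widehat B_1\widehat B_2E^n$. Here $\bar B_i$ carries the decoded message, and $J_iJ_i'$ is entanglement returned to Alice and Bob $i$. The \emph{net entanglement cost} with Bob $i$ is $\log|C_i|-\log|J_i|$ ebits.

The trace norm of the difference of two pure states is at most twice the distance between their vectors. So if $J_i$ and $J_i'$ are counted among the discarded systems, (\ref{eqn:code}) gives the error criterion of \cite{DHL} with error $2\varepsilon$. A pair $(Q_1,Q_2)$ is \emph{achievable} if, for every $\eta>0$ and all large $n$, there is a code with error at most $\eta$ and $\frac1n\log r_i\geqslant Q_i-\eta$ for $i=1,2$.

\section{Flattening and key search}\label{sec:tools}

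The first lemma will supply the encoder. It is a substitute for Uhlmann's theorem in the easy case where one marginal is maximally mixed.

\begin{lemma}\label{lem:flat}
Let $\ket{x}^{FG}$ be a unit vector with $|G|\geqslant|F|$. There is an isometry $W^{F'\to G}$ such that
\begin{equation*}
\big\|W\ket{\Phi}^{FF'}-\ket{x}\big\|^2\leqslant|F|\tr[(x^F)^2]-1 .
\end{equation*}
\end{lemma}

\begin{proof}
Put $d=|F|$ and take a Schmidt decomposition $\ket{x}=\sum_{t=1}^d\sqrt{\lambda_t}\ket{f_t}\ket{g_t}$, allowing zero coefficients. We have $\ket{\Phi}=d^{-1/2}\sum_t\ket{f_t}\ket{\bar f_t}$, where the bar is complex conjugation. Define $W\ket{\bar f_t}=\ket{g_t}$. The squared distance is
\begin{equation*}
\sum_t\big(\sqrt{\lambda_t}-d^{-1/2}\big)^2
=\sum_t\frac{(\lambda_t-1/d)^2}{(\sqrt{\lambda_t}+d^{-1/2})^2}
\leqslant d\sum_t(\lambda_t-1/d)^2=d\sum_t\lambda_t^2-1 .\qedhere
\end{equation*}
\end{proof}

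The second lemma will supply the decoders. A list $P_1,\dots,P_L$ of keys on $C$ defines the \emph{encryption isometry}
\begin{equation}\label{eqn:encrypt}
S^{C\to JC}=\frac1{\sqrt L}\sum_{j=1}^L\ket{j}^J\otimes P_j .
\end{equation}
If the list is short enough, a party with side information $B$ can undo the encryption without access to $J$.

\begin{lemma}\label{lem:search}
Let $\ket{w}^{CBX}$ be a unit vector and let $P_1,\dots,P_L$ be independent random keys on $C$. There is an isometry $V^{CB\to J'CB}$, depending on $w$ and on the list, such that
\begin{equation*}
\E\,\big\|VS\ket{w}-\ket{\Phi}^{JJ'}\ket{w}\big\|^2\leqslant\frac{2(L-1)\,\|w^{CB}\|_0\,\|w^B\|_\infty}{|C|}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the support of $w^{CB}$. The decoder tests the keys in order and decrypts with the first one accepted. The test for key $j<L$ is $\Pi_j=P_j\Pi P_j^\dagger$, and the last key is accepted by default: $\Pi_L=\ident$. Formally,
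\begin{equation*}
V=\sum_{j=1}^L\ket{j}^{J'}\otimes P_j^\dagger\Pi_j\Lambda_j,
\qquad\Lambda_j=(\ident-\Pi_{j-1})\cdots(\ident-\Pi_1).
\end{equation*}
This is an isometry, because the terms $\Lambda_j^\dagger\Pi_j\Lambda_j=\Lambda_j^\dagger\Lambda_j-\Lambda_{j+1}^\dagger\Lambda_{j+1}$ telescope, with $\Lambda_1=\ident$ and $\Lambda_{L+1}=0$. Since $\Pi_j$ fixes $P_j\ket{w}$, the inner product of the two unit vectors in the statement is
\begin{equation*}
a=\frac1L\sum_{j=1}^L\bra{w}P_j^\dagger\Lambda_jP_j\ket{w}.
\end{equation*}
The factors of $\Lambda_j$ are independent of each other and of $P_j$. By (\ref{eqn:pad}), each has mean $\ident-\Gamma$, where $\Gamma=\tr_C\Pi/|C|$ satisfies $0\leqslant\Gamma\leqslant\ident$. The operator $\Gamma$ acts on $B$ alone, so it commutes with $P_j$. Bernoulli's inequality, applied to its eigenvalues, now gives
\begin{equation*}
\E\,a=\frac1L\sum_{j=1}^L\bra{w}(\ident-\Gamma)^{j-1}\ket{w}\geqslant1-(L-1)\tr[w^B\Gamma].
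\end{equation*}
Finally, $\tr[w^B\Gamma]\leqslant\|w^B\|_\infty\tr\Gamma=\|w^B\|_\infty\|w^{CB}\|_0/|C|$, and the squared distance equals $2-2\operatorname{Re}a$.
\end{proof}

\section{Overview of the protocol}\label{sec:overview}

Fix a state $\ket{\phi}^{A_1A_2A'D}$. Imagine that the messages have already been delivered, so that $\bar B_i$ is maximally entangled with $R_i$. Imagine also that $\phi$ has been distributed, with $A_i$ at Bob $i$ and $A'D$ at Alice. Now encrypt Bob $i$'s entire holding $C_i=A_i\bar B_i$ as in (\ref{eqn:encrypt}), using a list of $L_i$ keys, and give the key register $J_i$ to Alice.

If the lists are long, $C_1R_1C_2R_2$ is nearly maximally mixed in this imagined state, and Alice holds its purification. But that also describes the true initial state $\theta$. By Lemma \ref{lem:flat}, Alice can therefore produce a good approximation of the imagined state by acting on her own systems only. This is the encoder.

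She then sends $A'$ through the channel. Bob $i$ uses the correlation between $A_i$ and his output $B_i$ to find the key, as in Lemma \ref{lem:search}. Decrypting $C_i$ uncovers $\bar B_i$, which is the message, and his record of the key is maximally entangled with $J_i$. A larger message requires more keys to hide it, but it makes no difference to the error bound for the search. The rates are set by the room between these two requirements.

\section{One-shot version}\label{sec:oneshot}

For a nonempty set $\cK\subseteq\{1,2\}$, let $A_\cK$ be the joint system of the $A_i$ with $i\in\cK$, and similarly for $C_\cK$ and $R_\cK$. Put $r_\cK=\prod_{i\in\cK}r_i$ and $L_\cK=\prod_{i\in\cK}L_i$.

\begin{thm}\label{thm:oneshot}
Let $\cN^{A'\to B_1B_2}$ be a channel, $\ket{\phi}^{A_1A_2A'D}$ a unit vector, and $\ket{\psi}=U_\cN\ket{\phi}$. Let $\ket{v}$ be any unit vector on the systems of $\phi$, and $\ket{w_1},\ket{w_2}$ any unit vectors on the systems of $\psi$. For all positive integers $r_i,L_i$ there is a code for one channel use with $|M_i|=r_i$, $|C_i|=|A_i|r_i$, $|J_i|=L_i$ and error at most
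\begin{equation}\label{eqn:oneshot}
\Big(\sum_{\cK\neq\emptyset}\alpha_\cK\Big)^{1/2}+\|\phi-v\|+\sum_{i=1,2}\Big(\sqrt{\beta_i}+2\|\psi-w_i\|\Big),
\end{equation}
where
\begin{equation*}
\alpha_\cK=\frac{|A_\cK|\,r_\cK^2\tr[(v^{A_\cK})^2]-1}{L_\cK}\geqslant0,
\qquad
\beta_i=\frac{2(L_i-1)\,\|w_i^{A_iB_i}\|_0\,\|w_i^{B_i}\|_\infty}{|A_i|}.
\end{equation*}
\end{thm}

The vectors $v$ and $w_i$ should be thought of as $\phi$ and $\psi$ with their atypical parts removed.

\begin{proof}
Let $C_i=A_i\bar B_i$. Draw $L_1$ random keys on $C_1$ and $L_2$ on $C_2$, all independent, and let $S_i^{C_i\to J_iC_i}$ be the two encryption isometries. For any vector $\ket{u}$, write
\begin{equation*}
\ket{u_+}=\ket{u}\ket{\Phi}^{R_1\bar B_1}\ket{\Phi}^{R_2\bar B_2}.
\end{equation*}

\emph{The encoder.} Consider $\ket{x}=S_1S_2\ket{v_+}$, split into $F=C_1R_1C_2R_2$ and $G=A'J_1J_2D$. By adding unused dimensions to $D$, we may assume $|G|\geqslant|F|$. The marginal $x^F$ is the average of the states $\sigma_j$, where $j=(j_1,j_2)$ and $\sigma_j$ is $\sigma=v_+^F$ conjugated by keys number $j_1$ and $j_2$. Its purity is therefore the average of $\tr[\sigma_j\sigma_k]$ over all pairs $(j,k)$.

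Fix a pair and let $\cK=\{i:j_i=k_i\}$. For $i\notin\cK$, the keys acting on $C_i$ in $\sigma_j$ and in $\sigma_k$ are independent. By (\ref{eqn:pad}), averaging over them makes $C_iR_i$ maximally mixed and uncorrelated with the rest in both states, since $R_i$ was maximally entangled with a part of $C_i$. For $i\in\cK$, the common key cancels inside the trace. Hence $|F|\,\E\tr[\sigma_j\sigma_k]-1$ is zero if $\cK$ is empty, and otherwise equals
\begin{equation*}
|C_\cK R_\cK|\tr[(\sigma^{C_\cK R_\cK})^2]-1=|A_\cK|\,r_\cK^2\tr[(v^{A_\cK})^2]-1=L_\cK\alpha_\cK .
\end{equation*}
At most a fraction $1/L_\cK$ of the pairs give the set $\cK$, so
\begin{equation}\label{eqn:purity}
|F|\,\E\tr[(x^F)^2]-1\leqslant\sum_{\cK\neq\emptyset}\alpha_\cK .
\end{equation}
The initial state is $\ket{\theta}=\ket{\Phi}^{FF'}$, where $F'=\widetilde C_1M_1\widetilde C_2M_2$ belongs to Alice. Let $W^{F'\to G}$ be the isometry that Lemma \ref{lem:flat} assigns to $x$. By (\ref{eqn:purity}), concavity of the square root and the triangle inequality,
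\begin{equation}\label{eqn:enc}
\E\,\big\|W\ket{\theta}-S_1S_2\ket{\phi_+}\big\|\leqslant\Big(\sum_{\cK\neq\emptyset}\alpha_\cK\Big)^{1/2}+\|\phi-v\| .
\end{equation}

\emph{The decoders.} Let $V_i$ be the isometry that Lemma \ref{lem:search} assigns to $\ket{(w_i)_+}$, with $C=C_i$ and $B=B_i$. The marginal of this vector on $C_iB_i$ has rank $r_i\|w_i^{A_iB_i}\|_0$, and $|C_i|=r_i|A_i|$. The factor $r_i$ cancels, and the bound of the lemma is $\beta_i$. Replacing both occurrences of $w_i$ by $\psi$, we obtain
\begin{equation}\label{eqn:dec}
\E\,\big\|V_iS_i\ket{\psi_+}-\ket{\Phi}^{J_iJ_i'}\ket{\psi_+}\big\|\leqslant\sqrt{\beta_i}+2\|\psi-w_i\| .
\end{equation}

\emph{The total error.} Isometries preserve distances, and maps on disjoint systems commute. Thus
\begin{align*}
V_2V_1U_\cN W\ket{\theta}
&\approx(V_2S_2)(V_1S_1)\ket{\psi_+}\\
&\approx\ket{\Phi}^{J_1J_1'}\,V_2S_2\ket{\psi_+}\\
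&\approx\ket{\Phi}^{J_1J_1'}\ket{\Phi}^{J_2J_2'}\ket{\psi_+},
\end{align*}
where the three distances are exactly those appearing in (\ref{eqn:enc}) and in (\ref{eqn:dec}) for $i=1$ and $i=2$. The last vector is the target in (\ref{eqn:code}), with $\xi=\psi$, $\widehat A=D$ and $\widehat B_i=A_iB_i$. The expected error is therefore at most (\ref{eqn:oneshot}), and some fixed choice of the two lists does at least as well.
\end{proof}

\section{i.i.d.\ version}\label{sec:iid}

\begin{thm}[Dupuis, Hayden and Li \cite{DHL}]\label{thm:iid}
Let $\cN^{A'\to B_1B_2}$ be a channel, $\ket{\phi}^{A_1A_2A'D}$ any unit vector, and $\ket{\psi}=U_\cN\ket{\phi}$. Every pair $(Q_1,Q_2)$ with
\begin{equation}\label{eqn:region}
\begin{gathered}
0\leqslant Q_1\leqslant\tfrac12I(A_1;B_1)_\psi,\qquad 0\leqslant Q_2\leqslant\tfrac12I(A_2;B_2)_\psi,\\
Q_1+Q_2\leqslant\tfrac12\big[I(A_1;B_1)_\psi+I(A_2;B_2)_\psi-I(A_1;A_2)_\psi\big]
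\end{gathered}
\end{equation}
is achievable for entanglement-assisted transmission of qubits.
\end{thm}

\begin{proof}
Entropies refer to $\psi$ unless marked otherwise. The three upper bounds in (\ref{eqn:region}) can be written as
\begin{equation}\label{eqn:sets}
\sum_{i\in\cK}\big[2Q_i+H(A_i|B_i)\big]\leqslant H(A_\cK),\qquad\emptyset\neq\cK\subseteq\{1,2\}.
\end{equation}
Suppose first that both rates are positive, and let $0<3\delta<\min(Q_1,Q_2)$. We apply Theorem \ref{thm:oneshot} to $\cN^{\otimes n}$ and $\phi^{\otimes n}$, with
\begin{equation}\label{eqn:sizes}
r_i=\big\lfloor2^{n(Q_i-3\delta)}\big\rfloor,\qquad
L_i=\big\lceil|A_i|^n\,2^{-n[H(A_i|B_i)+3\delta]}\big\rceil .
\end{equation}

Take $v$ from Lemma \ref{lem:typical} in the appendix, applied to $\phi$ and the disjoint systems $A_1$, $A_2$ and $A'D$. As $A'D$ is the complement of $A_1A_2$, we have $H(A'D)_\phi=H(A_1A_2)$, and for all three sets $\cK$,
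\begin{equation*}
\tr[(v^{A_\cK^n})^2]\leqslant\|v^{A_\cK^n}\|_\infty\leqslant2\cdot2^{-n[H(A_\cK)-\delta]}.
\end{equation*}
By (\ref{eqn:sizes}), $|A_i|^nr_i^2/L_i\leqslant2^{n[2Q_i+H(A_i|B_i)-3\delta]}$. Multiplying these bounds and using (\ref{eqn:sets}) gives $\alpha_\cK\leqslant2\cdot2^{-2n\delta}$.

Take $w_i$ from the same lemma, applied to $\psi$ and two disjoint systems: $B_i$, and the complement of $A_iB_i$. Then
\begin{equation*}
\|w_i^{A_i^nB_i^n}\|_0\leqslant2^{n[H(A_iB_i)+\delta]},\qquad
\|w_i^{B_i^n}\|_\infty\leqslant2\cdot2^{-n[H(B_i)-\delta]}.
\end{equation*}
Since $(L_i-1)/|A_i|^n\leqslant2^{-n[H(A_i|B_i)+3\delta]}$, we get $\beta_i\leqslant4\cdot2^{-n\delta}$.

The distances $\|\phi^{\otimes n}-v\|$ and $\|\psi^{\otimes n}-w_i\|$ also tend to zero, and hence so does the error (\ref{eqn:oneshot}). The rates $\frac1n\log r_i$ tend to $Q_i-3\delta$, and $\delta$ can be as small as we like.

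If $Q_1=0<Q_2$, absorb $A_1$ into $D$, leaving a one-dimensional system in its place, and set $r_1=L_1=1$. Then $\alpha_{\{1\}}=\beta_1=0$ and $\alpha_{\{1,2\}}=\alpha_{\{2\}}$. The inequality (\ref{eqn:sets}) for $\cK=\{2\}$ is unchanged, so the estimates of $\alpha_{\{2\}}$ and $\beta_2$ still hold for $0<3\delta<Q_2$. The case $Q_2=0<Q_1$ is symmetric, and $(0,0)$ is trivial.
\end{proof}

\subsection{Entanglement cost}

These codes share no entanglement with a receiver whose rate is zero. If $Q_i>0$, then by (\ref{eqn:sizes}) the net cost with Bob $i$ per channel use is
\begin{equation*}
\frac1n\log\frac{|A_i|^nr_i}{L_i}\leqslant Q_i+H(A_i|B_i)=:E_i .
\end{equation*}
Consider the corner point treated in \cite{DHL}, namely $Q_1=\frac12[I(A_1;B_1)-I(A_1;A_2)]$ and $Q_2=\frac12I(A_2;B_2)$. Every pure state on $ABX$ satisfies $I(A;B)+I(A;X)=2H(A)$, so at this point
\begin{equation*}
E_1=\tfrac12\big[I(A_1;A_2B_2DE)-I(A_1;A_2)\big],\qquad E_2=\tfrac12I(A_2;A_1B_1DE).
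\end{equation*}
These are the net rates of the father protocol of \cite{DHL}. Our protocol may borrow and return more entanglement than theirs, but the amount borrowed, at most $n(\log|A_i|+Q_i)$ ebits, is still linear in $n$.

\section{Discussion}\label{sec:discussion}

Three features account for the brevity of the proof. First, the message is part of the plaintext. It enters the analysis only through the factor $r_i^2$ in a dimension, which is also the source of the factor $1/2$ separating (\ref{eqn:region}) from (\ref{eqn:marton}). Second, the encoder compares one marginal with the maximally mixed state, for both receivers at once. The ordinary purity controls this comparison, and there is no preliminary step to make $A_1$ and $A_2$ independent. Third, we estimate the decoder's success amplitude and not its success probability. The amplitude is linear in each rejected test, so its mean can be computed exactly from (\ref{eqn:pad}), and it directly shows that the quantum state survives the search.

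We have reproved the coding theorem of \cite{DHL} and its entanglement cost, and have not revisited that paper's converses or its reduction to unassisted transmission. Theorem \ref{thm:oneshot} is designed for the i.i.d.\ limit, and we do not claim that it improves the one-shot bounds of \cite{thesis,AJW}.

The restriction to two receivers matters in the choice of $v$. We controlled the marginals on $A_1$, $A_2$ and $A_1A_2$ by projecting on the disjoint systems $A_1$, $A_2$ and $A'D$. With three receivers the required marginals overlap in an essential way, and simultaneous typicality for overlapping marginals can fail \cite{collins}. For that setting we refer to \cite{WMT}.

\appendices

\section{Typical subspaces}\label{sec:typical}

The following fact is standard; we include its proof for completeness.

\begin{lemma}\label{lem:typical}
Let $\ket{\psi}$ be a unit vector, let $F_1,\dots,F_m$ be pairwise disjoint subsystems, and let $\delta>0$. For all large $n$ there are unit vectors $\ket{u_n}$ such that $\|u_n-\psi^{\otimes n}\|\to0$ and, for each $F\in\{F_1,\dots,F_m\}$,
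\begin{equation*}
\|u_n^{F^n}\|_0\leqslant2^{n[H(F)_\psi+\delta]},\qquad
\|u_n^{F^n}\|_\infty\leqslant2\cdot2^{-n[H(F)_\psi-\delta]}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $T_F$ project onto the eigenvectors of $(\psi^F)^{\otimes n}$ whose eigenvalues lie between $2^{-n[H(F)+\delta]}$ and $2^{-n[H(F)-\delta]}$. These eigenvalues sum to at most 1, so $T_F$ has rank at most $2^{n[H(F)+\delta]}$. By the weak law of large numbers, their sum tends to 1.

Put $\ket{y_n}=T_{F_1}\cdots T_{F_m}\ket{\psi}^{\otimes n}$. The projectors commute, so $\ident-T_{F_1}\cdots T_{F_m}\leqslant\sum_l(\ident-T_{F_l})$, and therefore $\|y_n-\psi^{\otimes n}\|\to0$.

If $T$ is a projector acting outside $F^n$, the marginal on $F^n$ of any vector $\ket{z}$ is the sum of the marginals of $T\ket{z}$ and $(\ident-T)\ket{z}$. Applying $T$ can thus only decrease the marginal, and
\begin{equation*}
y_n^{F^n}\leqslant T_F(\psi^F)^{\otimes n}T_F\leqslant2^{-n[H(F)-\delta]}\,T_F .
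\end{equation*}
Once $\|y_n\|^2\geqslant1/2$, the vector $\ket{u_n}=\ket{y_n}/\|y_n\|$ has the stated properties.
\end{proof}

\end{document}
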